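# The Price of a Sliding Window for Systems with Scarce Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is *$k$-resilient*, in the sense of Huang, Peled, Schewe and Wang, if it can be controlled to survive any number of blocks of $k$ failures, given time to recover in between. For systems of size $n$ this can be checked in time $O(kn^2)$, and memoryless control suffices. We show that both properties are lost when the criterion is made quantitative by allowing $k$ failures in any $w$ consecutive steps. For every fixed $k\ge4$, the new criterion can be checked in time $O(n^{k+1})$, but not in time $O(n^{k-2-\eta})$ for any $\eta>0$. When a fixed fraction $p\le\frac12$ of each window may fail, the optimal exponent of both time and controller memory is exactly $H(p)w$, where $H$ is the binary entropy. We also give an approximation scheme for the number of tolerable failures, with $w$ in unary, whose exponent is optimal up to an additive constant. The time lower bounds hold for deterministic random access machines and use no complexity assumption.

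## 1 Introduction

We ask how far resilience to dense failures can be refined before it becomes intractable. Huang, Peled, Schewe and Wang [15, 16] proposed $k$-resilience as a compromise between precision and cost. It counts the failures that occur before the system has recovered, but leaves open how long the recovery may take.

The obvious refinement is to fix a window length $w$ and to require safety whenever any $w$ consecutive steps contain at most $k$ failures. We call this *$(k,w)$-tolerance*. A system is $k$-resilient exactly if it is $(k,w)$-tolerant for some $w$, so the least such $w$ measures how rapidly it can recover.

Tolerance can be checked by storing the ages of the recent failures, which multiplies the state space by up to $w^k$. One might hope to avoid this. The constraint is a single inequality, it restricts only one player, and an old failure is never worse for that player than a recent one.

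We prove that the blow-up is inherent. The timing of the last $k$ failures can serve as a read-write memory, although the system is far too small to store it. The systems we construct have resilience level exactly $k$, so the difficulty lies in the speed of recovery alone.

**Comparison.** The table shows worst-case bounds for systems of size $n$. Here $\eta>0$ is arbitrary, $p\in(0,\frac12]$ is fixed, and time refers to deterministic word RAMs. The last row omits factors polynomial in $n+w$.

| criterion | time: sufficient | time: insufficient | memory states: sufficient | memory states: necessary |
|---|---|---|---|---|
| $k$-resilience [15] | $O(kn^2)$ | | $1$ | $1$ |
| window, fixed $k\ge4$ | $O(n^{k+1})$ | $O(n^{k-2-\eta})$ | $w^k$ | $\Omega(w^{k-2})$ |
| window, $k\le pw$ | $2^{H(p)w}$ | $2^{(H(p)-\eta)w}$ | $2^{H(p)w}$ | $2^{(H(p)-\eta)w}$ |

Precision can be traded for time. For fixed $q\ge4$ and $N=n+w$, the largest tolerable $k$ can be approximated within a factor $1+1/q$ in time $O(N^{q+2}\log N)$, but not in time $O(N^{q-2-\eta})$.

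**Related Work.** Ehlers and Topcu [10] add an explicit recovery period to $k$-resilience. Their period is free of failures, so two counters can track it. Neider, Weinert and Zimmermann [19] count the disturbances of a whole play, and Grover et al. [12] treat stochastic systems. Dong and Li [9] study leaky-bucket constraints, which one counter can track.

Sliding windows are the standard assumption of weakly hard real-time systems [4]. Feeken and Fränzle [11] develop heuristics against the state explosion that window counting constraints cause in synthesis. We know of no earlier hardness result for a single constraint of this kind. The EXPTIME-hardness of window mean-payoff games [6] concerns a different objective in several dimensions. Colcombet, Fijalkow and Horn [7] characterize the memory needed for a safety condition over arenas of unrestricted size, whereas our memory bounds hold for small systems.

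Unconditional polynomial lower bounds for games go back to Adachi, Iwata and Kasai [1]. They obtained the exponent $(k-1)/4$ for a $k$-pebble game on Turing machines, from which Berkholz [3] derived $(k-3)/12$ for existential pebble games. A recent preprint gives $n^{\Omega(k)}$ for Weisfeiler–Leman equivalence, also on RAMs [20]. To avoid losing a constant factor in the exponent, we adapt the simulation of RAMs by cyclic circuits due to Heath, Kolesnikov and Ostrovsky [14] and Heath [13]. The ideas in the appendix are theirs, combined with the classical evaluation of circuits by alternation [5].

Our main contribution is the pair of constructions in Section 3.1. Storing data in the timing of events is familiar from timed automata [2], where a clock compares events directly. Here a density bound has to do this work. Exposing unreliable counters through a conserved total is an idea from lossy counter machines [18]. The sampling in Section 3.3 is borrowed from streaming algorithms [17].

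## 2 Preliminaries

We use the model of [15]. A *transition system with failures* $\mathcal T=(S,\iota,\tau_c,\tau_u,F)$ consists of

- finitely many states $S$, error states $F\subseteq S$ and an initial state $\iota\notin F$,
- controlled transitions $\tau_c\subseteq(S\setminus F)\times(S\setminus F)$, at least one from each non-error state, and
- failure transitions $\tau_u\subseteq(S\setminus F)\times S$.

Its size is $n=\max\{|S|,|\tau_c\cup\tau_u|\}$.

In each step the protagonist proposes a controlled transition. The antagonist either lets it happen or replaces it by a failure transition. A *controller* is a deterministic strategy of the protagonist, who observes the transitions taken and their kind. It has *$M$ memory states* if its proposals depend only on the system state and on an $M$-state automaton that reads these observations.

For $G\subseteq S\setminus F$, let $\mathsf{sfrch}_k(G)$ contain the states of $G$ from which the protagonist can ensure the following against at most $k$ failures: the play stays in $G$ until the first failure, if there is one, and reaches $G$ again after it. The *$k$-resilient* states form the greatest fixed point of $\mathsf{sfrch}_k$. The *resilience level* of $\mathcal T$ is the largest $k$ for which $\iota$ is $k$-resilient.

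Algorithms are deterministic word RAMs. A machine with time bound $t$, at least the input length, has words of $O(\log t)$ bits. Its instructions are computable in time polynomial in the word length. We use the following case of the time hierarchy theorem of Cook and Reckhow [8].

**Theorem 2.1.** *There is a language $L\subseteq\{0,1\}^*$ that is decidable in time $2^m m^{O(1)}$ on inputs of length $m$, but not in time $O(2^{\gamma m})$ for any $\gamma<1$.*

Their theorem applies to logarithmic-cost RAMs. At these time bounds, the two models simulate each other with an overhead of $m^{O(1)}$.

**Running Example: A Repair Queue.** Consider $k$ spare units and a repair that takes $r$ steps. The state is the amount of outstanding work. A failure adds $r$, a controlled step subtracts $1$ if possible, and exceeding $kr$ is an error. The resilience level is $k$ whatever $r$ is. Yet blocks of $k$ consecutive failures, starting every $w$ steps, are survived only if $w\ge k(r+1)$. The criterion below records this difference between fast and slow repair.

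## 3 Resilience within a Sliding Window

**Definition 3.1.** A finite or infinite play with failures at steps $t_1<t_2<\cdots$ is *$(k,w)$-sparse* if $t_{j+k}-t_j\ge w$ whenever $t_{j+k}$ exists. A controller is *$(k,w)$-tolerant* if no $(k,w)$-sparse play consistent with it reaches $F$. A system is $(k,w)$-tolerant if it has such a controller.

Tolerance is preserved when $k$ decreases or $w$ increases. For long windows it coincides with resilience.

**Lemma 3.2.** *For $k\ge1$ the following are equivalent:*

1. *$\iota$ is $k$-resilient;*
2. *$\mathcal T$ is $(k,k|S|+1)$-tolerant;*
3. *$\mathcal T$ is $(k,w)$-tolerant for some $w$.*

**Proof:** Assume (1), and let $G$ be the set of $k$-resilient states. The protagonist follows a winning strategy for $\mathsf{sfrch}_k(G)$ and restarts it whenever $G$ is regained. Recovery is a finite reachability game, so we may assume that her choices depend only on the state and the number of failures since the restart.

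After each of the first $k$ failures of a recovery, fewer than $|S|$ failure-free steps lead to $G$, since otherwise the play could cycle outside $G$. Hence $k+1$ failures within one recovery would satisfy $t_{j+k}-t_j\le k|S|$. This proves (2), which implies (3).

Assume (3), and let $G$ be the set of non-error states from which the system is $(k,w)$-tolerant. Follow a tolerant controller from a state of $G$. Consider a prefix that has no failure, or has at most $k$ failures and ends with $w$ failure-free steps. Appending a sparse play to it gives a sparse play, so the prefix ends in $G$. Moreover, no play with at most $k$ failures reaches $F$. Thus $G\subseteq\mathsf{sfrch}_k(G)$, which gives (1). ∎

**Lemma 3.3.** *For fixed $k\ge1$, $(k,w)$-tolerance is decidable in time $O(n^{k+1})$, and $w^k$ memory states suffice. For $k\le pw$ with $0<p\le\frac12$, it is decidable in time $2^{H(p)w}(n+w)^{O(1)}$, and $2^{H(p)w}$ memory states suffice.*

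**Proof:** Record which of the last $w-1$ steps were failures, and disable failures when there are $k$ of them. There are $\sum_{i\le k}\binom{w-1}{i}$ records. This is at most $w^k$, and at most $2^{H(p)w}$ if $k\le pw$. The product with $\mathcal T$ is an ordinary safety game, which is solvable in linear time with a positional strategy. For the first time bound, Lemma 3.2 lets us assume $w\le kn+1$. ∎

### 3.1 Construction of the Hard Systems

We simulate the following games, which are alternating machines with an explicit control graph.

**Definition 3.4.** A *bit game* $\mathcal G$ has a register $z\in\{0,1\}^d$, initially zero, and a list of instructions, one of them initial. There are four kinds of instruction.

- $\mathsf{flip}$ inverts a specified bit and continues with a specified instruction.
- $\mathsf{test}$ branches on a specified bit.
- $\mathsf{choose}(Q_1,\dots,Q_r)$ lets the antagonist select $i$, and then lets the protagonist select the next instruction from the non-empty set $Q_i$.
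- $\mathsf{halt}$ ends the play.

The antagonist wins exactly the plays that halt. The size $|\mathcal G|$ is $d$ plus the total length of the list.

Our systems *demand* certain patterns of failures. A failure transition is present only where a failure is compatible with the demand. Where the absence of a failure violates the demand, the controlled transition leads to the state $s_0$ of a *refuge* $s_0,\dots,s_k$.

Each $s_i$ has a controlled transition to $s_0$ and a failure transition to $s_{i+1}$, where $s_{k+1}$ is the error state. We always have $w>k$, so a sparse play cannot reach the error through the refuge. A sparse play that reaches the error has therefore met all demands.

**Failures as counters.** Fix $k\ge3$, and put $\beta=\lceil d/(k-2)\rceil$ and $C=k2^\beta$. We first replace the register by $k$ counters with sum $C$. The bits of $z$ are the $\beta$ lowest binary digits of the counters $1,\dots,k-2$. Counter $k-1$ is a reservoir, and counter $k$ is a scratch counter. In the initial vector $x^0$, the reservoir holds all $C$ units.

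A test now branches on a binary digit of a counter. In place of $\mathsf{flip}$ we use $\mathsf{move}(a,b)$, which transfers one unit from counter $a$ to counter $b$. To flip the digit of value $2^i$ in counter $a$, test it and proceed as follows.

- If it is $1$, move units from $a$ to the scratch counter until that digit of the scratch counter becomes $1$.
- If it is $0$, repeatedly move one unit from the reservoir to $a$ and one to the scratch counter, until the same happens.

Then empty the scratch counter into the reservoir. Finally, we let the game clear all bits before it halts.

The resulting *counter game* has size $O(d|\mathcal G|)$ and the same winner as $\mathcal G$. It never moves a unit out of an empty counter, and it halts only with the vector $x^0$.

**Construction 3.5.** Let $w=k(3C+1)$. Time is divided into *frames* of $w+1$ steps, each consisting of $k$ *slots* of $3C+1$ steps and one extra step. The system demands exactly one failure in each slot and none in the extra step. The offsets of the failures within their slots form a vector $y\in\{0,\dots,3C\}^k$.

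The first frame demands $y=3x^0$. The following frames execute the counter game.

- $\mathsf{move}(a,b)$ takes three frames. For $r=1,2,3$, the $r$-th frame demands $y\equiv r(e_b-e_a)\pmod 3$, where $e_i$ is the $i$-th unit vector.
- A test of counter $a$ takes one frame. It demands $y\equiv0\pmod3$ and branches on the specified digit of $y_a/3$.
- $\mathsf{choose}$ takes one frame and demands $y\equiv0\pmod3$. The antagonist selects by his choice of failure transition in slot $k$. The protagonist selects by her choice of controlled transition in the extra step.
- $\mathsf{halt}$ demands $y=3x^0$, and its failure in slot $k$ leads to the error state.

**Explanation.** Every demand can be checked slot by slot. A state stores the instruction, the number $r$, the position in the frame, whether the current slot has had its failure, and the outcome of the current test or selection. It stores no offsets of earlier failures. These are carried from frame to frame by the window constraint, which prevents a failure from coming much earlier than in the previous frame. The antagonist may come late, but he can never make up for it.

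**Lemma 3.6.** *The system of Construction 3.5 is $(k,w)$-tolerant if and only if the protagonist wins $\mathcal G$. For fixed $k$, we have $w=\Theta(2^{d/(k-2)})$ and $w\le n=O(wd|\mathcal G|)$, and the system can be built in time $w|\mathcal G|^{O(1)}$.*

**Proof:** The bounds follow from the description of the states.

Let $y$ and $y'$ be the offsets in two successive frames. Put $\delta=e_b-e_a$ if the second frame belongs to $\mathsf{move}(a,b)$, and $\delta=0$ otherwise. Call a play *faithful* if it meets the demands and always has $y'=y+\delta$. Faithful plays correspond to plays of the counter game: at the end of each instruction, $y$ is three times the counter vector.

Failure number $j+k$ lies in the same slot $i$ as failure number $j$, one frame later. Their distance is $w+1+y'_i-y_i$. A play that meets the demands is therefore sparse exactly if
$$y'_i\ge y_i-1\quad\text{for all slots $i$ and all successive frames.}\tag{1}$$
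In particular, faithful plays are sparse. If the antagonist wins $\mathcal G$, he thus defeats every controller by playing faithfully.

Conversely, consider a sparse play that reaches the error. By the demands, $y'_i-y_i-\delta_i$ is a multiple of $3$. By (1), it is at least $-2$. Hence $y'\ge y+\delta$ in every coordinate. The coordinates of $\delta$ sum to zero, so $\sum_i y_i$ never decreases, and it increases whenever $y'\ne y+\delta$. This sum equals $3C$ in both the first and the last frame. The play is therefore faithful.

If the protagonist wins $\mathcal G$, she thus obtains a tolerant controller by following her winning strategy for as long as the play is faithful. ∎

**Failures as a tape.** When failures are frequent, slots and residues waste a constant fraction of the information in a window. The second construction avoids this loss.

Fix $p\in(0,\frac12]$ and a block length $\ell$, and put $u=\lfloor p\ell\rfloor$. Among the binary words of length $\ell$ with $u$ ones, the sum of the positions of the ones takes at most $\ell^2$ values. We can thus fix $2^b$ such words with the same sum, where
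$$b=\Big\lfloor\log_2\Big(\tbinom{\ell}{u}\big/\ell^2\Big)\Big\rfloor,\qquad\text{so that}\qquad \lim_{\ell\to\infty}b/\ell=H(p).$$
We take $\ell$ large enough that $b\ge1$. These *codewords* represent the strings of $b$ bits, with ones standing for failures. We divide the register into $h=\max\{3,\lceil d/b\rceil\}$ *cells* of $b$ bits.

**Construction 3.7.** Let $k=hu$ and $w=(h+1)\ell$. Time is divided into blocks of $\ell$ steps. In the *data blocks* $D_0,D_1,\dots$ the system demands a codeword. Whenever $h-1$ divides $j$, the block $D_j$ is followed by an *empty block* without failures. Block $D_j$ represents cell $j\bmod h$.

For $j\ge0$, call $D_{j+h}$ *free* if $h-1$ divides $j$. In the first $h$ data blocks, the system demands the codeword for zero. In a free block $D_{j+h}$, it normally demands the word $D_j$, which it has stored for this purpose. In all other data blocks it accepts any codeword.

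After the first $h$ data blocks, the instructions are executed one at a time.

- $\mathsf{test}$ waits for the next block of the relevant cell and reads it to its end.
- $\mathsf{flip}$ waits for the next free block of the relevant cell, where it demands the codeword for the changed content instead.
- $\mathsf{choose}$ waits for a data block that precedes an empty block. The antagonist selects with the last failure of the data block. The protagonist selects in the first step of the empty block.
- $\mathsf{halt}$ lets the first failure of the next data block lead to the error state.

**Explanation.** The tape circulates through the window together with a gap. Only the cell that crosses the gap can be rewritten. As $h$ and $h-1$ are coprime, every cell has a free block once in every $h(h-1)$ data blocks. A state stores the instruction and its progress, $j\bmod h(h-1)$, the part of the current block read so far, and at most two codewords.

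**Lemma 3.8.** *The system of Construction 3.7 is $(k,w)$-tolerant if and only if the protagonist wins $\mathcal G$. For fixed $p$ and $\ell$, we have $k\le pw$, $w=d\ell/b+O(1)$ and $n=O(d^2|\mathcal G|)$, and the system can be built in polynomial time.*

**Proof:** The bounds again follow from the description.

Every data block has $u$ failures. Sparsity therefore compares the $i$-th failure of $D_j$ with the $i$-th failure of $D_{j+h}$. The numbers $j,\dots,j+h-1$ include two multiples of $h-1$ if $D_{j+h}$ is free, and one otherwise.

If $D_{j+h}$ is free, the two blocks start $w+\ell$ steps apart, and sparsity imposes no condition. Otherwise they start exactly $w$ steps apart. Sparsity then says that each failure of $D_{j+h}$ has at least the offset of its counterpart in $D_j$. The sums of the offsets are equal, so for complete blocks this holds exactly if $D_{j+h}=D_j$.

Call a play faithful if it meets the demands and every non-free block $D_{j+h}$ repeats $D_j$. Faithful plays are sparse and simulate $\mathcal G$. A sparse play that reaches the error is faithful up to its last, incomplete block, which begins after $\mathsf{halt}$ has been reached. Strategies now transfer as in Lemma 3.6. ∎

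**Lemma 3.9.** *The systems of both constructions have resilience level exactly $k$.*

**Proof:** A play that reaches the error has either $k+1$ consecutive failures in the refuge or $k+1$ failures in its first $3w$ steps. So the system is $(k,3w)$-tolerant. On the other hand, the failure-free play enters the refuge, where $k+1$ failures cause an error. So the system is not $(k+1,w')$-tolerant for any $w'$. Now apply Lemma 3.2. ∎

### 3.2 Complexity

Alternating space $O(m)$ captures deterministic time $2^{O(m)}$ [5]. We need this simulation with leading constant one. The following lemma is proved in the appendix.

**Lemma 3.10.** *Let $L$ be decidable in time $2^m m^{O(1)}$. From $x\in\{0,1\}^m$ one can compute, in polynomial time, a bit game with $d=m+O(\log m)$ bits that the antagonist wins if and only if $x\in L$.*

**Theorem 3.11.** *Let $\eta>0$. The following hold for deterministic word RAMs, even if the input system is promised to have resilience level exactly $k$.*

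1. *For every fixed $k\ge4$, $(k,w)$-tolerance is not decidable in time $O(n^{k-2-\eta})$, even on instances with $w\le n$.*
2. *For every fixed $p\in(0,\frac12]$, $(k,w)$-tolerance on instances with $k\le pw$ is not decidable in time $2^{(H(p)-\eta)w}(n+w)^{O(1)}$.*

**Proof:** We may assume that $\eta$ is small. Take $L$ from Theorem 2.1, and turn an input of length $m$ into a bit game by Lemma 3.10.

For (1), Construction 3.5 yields a system of size $2^{m/(k-2)}m^{O(1)}$, in time $2^{m/2}m^{O(1)}$. By Lemma 3.6, an algorithm with the stated running time would then decide $L$ in a further $2^{(1-\eta/(k-2))m}m^{O(1)}$ steps. This contradicts the choice of $L$.

For (2), choose $\ell$ such that $\gamma=(H(p)-\eta)\ell/b<1$. Construction 3.7 yields a system of size $m^{O(1)}$ with $w=m\ell/b+O(\log m)$. By Lemma 3.8, the algorithm would decide $L$ in time $2^{\gamma m}m^{O(1)}$, again a contradiction.

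In both cases the promise holds by Lemma 3.9. ∎

**Corollary 3.12.** *With $k$ and $w$ as inputs, in unary or binary, $(k,w)$-tolerance is EXPTIME-complete. Deciding whether a given memoryless controller is $(k,w)$-tolerant is PSPACE-complete.*

**Proof:** An unrestricted antagonist who can force an error can do so in fewer than $|S|$ steps. We may therefore cap $k$ at $|S|$ and, by Lemma 3.2, cap $w$ at $k|S|+1$. The positions of the product in Lemma 3.3 then have polynomial length. Solving the product game is in EXPTIME, and reachability in it under a fixed controller is in PSPACE.

After polynomial padding, Lemma 3.10 applies to every language in EXPTIME, so Lemma 3.8 gives EXPTIME-hardness. Bit games without $\mathsf{choose}$ simulate deterministic polynomial-space Turing machines, with the head position kept in the instruction. For these games, Construction 3.7 gives every non-error state a single controlled successor. There is then only one controller, which gives PSPACE-hardness. ∎

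The controllers themselves also have to be large.

**Theorem 3.13.** *For infinitely many $w$ in each case, the following systems exist.*

1. *For fixed $k\ge3$: a $(k,w)$-tolerant system of size $O(w\log^2w)$ whose tolerant controllers all need $\Omega(w^{k-2})$ memory states.*
2. *For fixed $p\in(0,\frac12]$ and $\eta>0$: a $(k,w)$-tolerant system of size $O(w^3)$, with $k\le pw$, whose tolerant controllers all need at least $2^{(H(p)-\eta)w}$ memory states.*

**Proof:** Consider the following bit game of size $O(d)$. The antagonist first sets $z$ as he likes. In a single $\mathsf{choose}$ instruction, he then names an index $j$ and the protagonist answers with a bit. The game halts if her answer differs from $z_j$, and loops otherwise. She wins this game, so both constructions yield tolerant systems.

Fix a tolerant controller. For each $z$, follow the faithful play until just before the failure that names $j$, and note the pair of system state and memory state. No further failure occurs between the question and the answer. The answer is thus a function of this pair and $j$. It must be $z_j$, since otherwise the faithful continuation reaches the error. Hence the $2^d$ pairs are distinct.

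In Construction 3.5 the scratch counter is zero at this point, so the question is asked in the first step of slot $k$. The system state is then the same for all $z$, and there are at least $2^d=\Omega(w^{k-2})$ memory states.

In Construction 3.7 there are at least $2^d/n=\Omega(2^{bw/\ell}/w^3)$ memory states. It suffices to choose $\ell$ with $b/\ell>H(p)-\eta$. ∎

### 3.3 Trading Precision for Time

Given $\mathcal T$ and $w$, let $\kappa$ be the largest $k$ for which $\mathcal T$ is $(k,w)$-tolerant, or $\infty$ if there is none. As in Corollary 3.12, either $\kappa<|S|$, or the protagonist wins against unrestricted failures and $\kappa=\infty$. The second case can be recognized in linear time. Put $N=n+w$.

**Theorem 3.14.** *Fix an integer $q\ge1$.*

1. *In time $O(N^{q+2}\log N)$, one can compute a value $k$ with $k\le\kappa\le(1+1/q)k$, together with a $(k,w)$-tolerant controller.*
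2. *For $q\ge4$ and $\eta>0$, no deterministic word RAM computes such a value in time $O(N^{q-2-\eta})$. The same holds for the guarantee $k\le\kappa\le\rho k+c$, for any constants $1\le\rho<1+1/q$ and $c\ge0$.*

**Proof:** (1) Assume that $\kappa$ is finite. For $k<q$, let $\Gamma_k$ be the product game of Lemma 3.3. For $k\ge q$, *mark* the $j$-th failure of a play if $\lfloor jq/k\rfloor>\lfloor(j-1)q/k\rfloor$. Let $\Gamma_k$ be the safety game in which any $w$ consecutive steps may contain at most $q$ marked failures. It suffices to store the number of failures modulo $k$ and the ages of the recent marked ones. Thus, for $k\le|S|$, the game $\Gamma_k$ can be solved in time $O(n^2w^q)$.

Any $s$ successive failures include between $\lfloor sq/k\rfloor$ and $\lceil sq/k\rceil$ marked ones. This has two consequences, which also hold trivially for $k<q$.

- Every $(k,w)$-sparse play is allowed in $\Gamma_k$. A winning strategy in $\Gamma_k$ therefore gives a $(k,w)$-tolerant controller.
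- For $k\ge1$, every play allowed in $\Gamma_k$ has fewer than $k(1+1/q)$ failures in each window.

The protagonist wins $\Gamma_0$, and she loses $\Gamma_{|S|}$ because $\kappa<|S|$. Bisection between a won and a lost index needs no monotonicity. With $O(\log n)$ games, it finds a $k$ such that she wins $\Gamma_k$ and loses $\Gamma_{k+1}$.

The largest integer below $(k+1)(1+1/q)$ is $k+1+\lfloor k/q\rfloor$. With this many failures per window, the antagonist can play his winning strategy from $\Gamma_{k+1}$. Hence $k\le\kappa\le k+\lfloor k/q\rfloor$.

(2) If $\kappa\ge q$, the first guarantee gives $k\ge q^2/(q+1)>q-1$. So $k\ge q$ exactly if $\mathcal T$ is $(q,w)$-tolerant, and Theorem 3.11 applies.

For the second guarantee, we stretch $\mathcal T$ by a constant factor $g$. Each controlled transition becomes a path of $g$ controlled transitions, whose inner states admit no failures. Each failure transition becomes a path of $g$ failure transitions, whose inner states have a controlled transition to a failure-free sink. Controllers of the two systems correspond to each other, as do plays that reach an error.

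A $(q,w)$-sparse play stretches to a $(qg,gw)$-sparse play. Any other play stretches to one with $(q+1)g$ failures within $gw$ steps. For window length $gw$, the stretched system therefore has
$$\kappa\ge(q+1)g-1\ \text{ if $\mathcal T$ is $(q,w)$-tolerant,}\qquad \kappa<qg\ \text{ otherwise.}$$
Choose $g$ with $(q+1)g-1-c\ge\rho qg$. The output is then at least $qg$ exactly in the first case, and Theorem 3.11 applies again. ∎

## 4 Discussion

These results support the level of abstraction chosen in [15]. A recovery period allows the past to be forgotten, and a count of failures is all that has to be tracked. Under a sliding window, essentially all the information in the timing of the recent failures can matter, both to the algorithm and to the controller. Theorem 3.14 describes the cost of intermediate precision: a relative error of $1/q$ requires, and can be achieved with, the exponent $q\pm O(1)$.

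The bounds concern the worst case and leave room for heuristics on structured systems such as the repair queue. The time lower bounds do not cover randomized algorithms. For fixed $k$, the exact exponent between $k-2$ and $k+1$ remains open.

## Appendix: Proof of Lemma 3.10

Following [13, 14], we reduce to memory that is read only once, and route the read requests through a radix-sorting network. We then check that a game can evaluate this network while storing just one address. Throughout, "small" means of size $m^{O(1)}$ and constructible in that time.

**Single reads.** We claim that there are $d=m+O(\log m)$, $T=2^{d-1}$, and *records* $R_0,\dots,R_{T-1}$ of $m^{O(1)}$ bits with the following properties, where $R_a=0$ for $T\le a<2^d$.

- $R_0$ is computable from $x$ in polynomial time, and the first bit of $R_{T-1}$ is $1$ exactly if $x\in L$.
- Each $R_t$ with $t<T$ contains an address $a_t$, with $a_t\le t$ or $a_t=T+t$. These addresses are pairwise distinct.
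- $R_{t+1}=\Phi(R_t,R_{a_t})$ for $t<T-1$, where $\Phi$ is a small Boolean circuit.

To see this, keep the memory of the RAM in a binary trie of depth $O(m)$, in which missing subtrees stand for zeros. A record holds the time, the processor state, the name of the root, workspace for one path, and at most one trie node. A node is named by the index of its record.

To load or store a word, read the nodes on its path, one per step, and save the names of their siblings. Then write a fresh copy of the path from the bottom up. The nodes just read are no longer reachable from the root and are never read again. A step that needs no node uses the address $T+t$.

The record $R_0$ contains $x$, which is first copied to memory. Each RAM instruction takes $O(m)$ steps, and the simulation idles once the RAM has halted. This proves the claim.

**Disjoint routes.** For $0\le i\le d$ and $t<T$, let $p_i(t)$ be the first $i$ bits of $a_t$, and let
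$$r_i(t)=\#\{t'<t: p_i(t')=p_i(t)\}.$$
The addresses are distinct, so $r_i(t)$ can be written with $d-i$ bits.

We use *main layers* $0,\dots,d$, and further layers $(i,c,j)$ for $0\le i<d$, $c\in\{0,1\}$ and $1\le j\le d-i$. A *site* is a layer together with a $d$-bit string. Request $t$ visits main layer $i$ at the concatenation $p_i(t)r_i(t)$. This string is $t$ in layer $0$ and $a_t$ in layer $d$.

Between main layers $i$ and $i+1$, the request passes through $(i,c,1),\dots,(i,c,d-i)$, where $c$ is bit $i+1$ of $a_t$. Its string in layer $(i,c,j)$ is $p_i(t)r_i(t)$ with the last $j$ bits replaced by those of $p_{i+1}(t)r_{i+1}(t)$. Each hop thus changes at most one bit.

No site is visited by two requests. This is clear for the main layers. Suppose that $t<t'$ meet in layer $(i,c,j)$. Then $p_{i+1}(t)=p_{i+1}(t')$, and $r_i(t)$ and $r_i(t')$ agree outside their last $j$ bits. Hence
$$0<r_{i+1}(t')-r_{i+1}(t)\le r_i(t')-r_i(t)<2^j.$$
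But the last $j$ bits of the two strings agree, so $r_{i+1}(t')-r_{i+1}(t)$ is divisible by $2^j$. This is a contradiction.

**Local rules.** We introduce a variable $R(z)$ for each string $z$, with *intended value* $R_z$. For each site $\sigma$ we introduce variables $A(\sigma)$, $K(\sigma)$ and $V(\sigma)$.

If request $t$ visits $\sigma$, the intended values of $A(\sigma)$ and $V(\sigma)$ are $a_t$ and $R_{a_t}$. If, moreover, $\sigma$ lies in layer $i<d$ or in a layer $(i,c,j)$, the intended value of $K(\sigma)$ is the pair $(K_0,K_1)$ with
$$K_e=\#\{t'<t: p_{i+1}(t')=p_i(t)e\}.$$
The remaining variables have no intended value. Since $r_{i+1}(t)=K_c$, the next site of the request is determined by $\sigma$, $A(\sigma)$ and $K(\sigma)$.

Values are derived by the following rules. A rule applies only when all variables it uses have been derived.

1. $R(0)=R_0$, and $R(z)=0$ for $z\ge T$. For $0<z<T$, $R(z)=\Phi(R(z-1),V(0,z-1))$. For $z<T$, $A(0,z)$ is the address in $R(z)$.
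2. Suppose that $i<d$ and $A(i,z)$ has been derived. If the last $d-i$ bits of $z$ are zero, then $K(i,z)=(0,0)$. Otherwise $K(i,z)$ is $K(i,z-1)$ with one added to the component named by bit $i+1$ of $A(i,z-1)$.
3. Suppose that $A(\sigma)$ and $K(\sigma)$ determine $\sigma'$ as the next site. Then $A(\sigma')=A(\sigma)$, and $K(\sigma')=K(\sigma)$ unless $\sigma'$ is in a main layer. Once $V(\sigma')$ has been derived as well, $V(\sigma)=V(\sigma')$.
4. If $A(d,z)$ has been derived, then $V(d,z)=R(z)$.

Applied to intended values, the rules produce only intended values. For rule 2, this holds because requests with a common prefix visit consecutive strings of layer $i$ in order of time.

Conversely, all intended values are derivable, by induction on $t$. Rule 1 gives $R(t)$ and $A(0,t)$. Rules 2 and 3 carry request $t$ to layer $d$, using only its own values and those of earlier requests. There $R(a_t)$ is available, since $a_t\le t$ or $a_t\ge T$. Rules 4 and 3 carry it back to $V(0,t)$.

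Splitting the rules by layers and cases gives $m^{O(1)}$ *rule schemes*. Each derives a variable at a string $z$ from a constant number of premises. Each premise is located at $z$, at $z-1 \pmod{2^d}$, or at $z$ with one specified bit flipped. The side condition and the derived value are computed by small circuits from $z$ and the premises.

**The game.** The antagonist defends claims of the form "variable $X$ at string $z$ is derivable, and its $j$-th bit is $e$". The string $z$ is kept in the register. Everything else, including the layer, ranges over $m^{O(1)}$ possibilities and is part of the instruction. The game first sets $z=T-1$, and starts with the claim that the first bit of $R(z)$ is $1$.

To defend a claim, the antagonist names a rule scheme for $X$. The protagonist challenges one of three things:

- a premise, in which case he must claim a value for its first bit;
- the assertion that the side-condition circuit outputs $1$; or
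- the assertion that output $j$ of the value circuit is $e$.

For an assertion about a gate, he names input values that produce the asserted output, and she challenges one of them. An assertion about a constant or a bit of $z$ is tested directly. The game then halts if it is true and loops forever if it is false. An assertion about a bit of a premise becomes the next claim, after $z$ has been updated in place. This takes at most a flip or a decrement, and hence $O(d)$ instructions.

If a claim is true, the antagonist wins by following a finite derivation and naming true values.

If it is false, consider any scheme he names. Either a premise is not derivable, or all premises have unique derived values. In the first case, every claim about that premise is false. In the second, one of the two assertions about the circuits is false, and a false assertion about a gate forces a false assertion about one of its inputs. The protagonist can thus always continue with something false, and the game never halts.

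The game is small, has $d$ bits, and is won by the antagonist exactly if $x\in L$. ∎
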